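# Thermalized SGD: Data-parallel Convex Optimization with Õ(d) Bits per Processor in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-parallel SGD divides gradient computation among $K$ processors and pays for the speedup in communication. For smooth convex objectives in dimension $d$, the guarantee of NUQSGD (Ramezani-Kebrya et al., 2021) at accuracy $\epsilon$ is of order at least $d/(K\epsilon^2)$ bits per processor. Accelerated methods use $\tilde O(d/\sqrt\epsilon)$ bits. Under the assumptions of NUQSGD, we give a protocol that matches the running time of full-precision data-parallel SGD up to logarithmic factors, while each processor broadcasts $\tilde O(d)$ bits over the entire run. No relation among $d$, $K$ and $\epsilon$ is required. The bound is optimal for linear speedup up to logarithmic factors.

## 1 Introduction

In data-parallel stochastic gradient descent (SGD), several processors compute stochastic gradients at a common point and exchange them. Averaging reduces the variance, so $K$ processors can finish up to $K$ times sooner than one. The exchange is expensive, and the usual remedy is to quantize each gradient.

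QSGD (Alistarh et al., 2017) and NUQSGD (Ramezani-Kebrya et al., 2021) do this without bias. Coarser quantization shortens each message but increases the number of iterations, and the two effects cancel in the total. Mini-batching and acceleration reduce the total by communicating less often. The resulting bounds still grow polynomially with $1/\epsilon$.

Estimating the mean of a distribution with linear speedup already takes $\Omega(d)$ bits per processor. We show that smooth convex optimization costs no more, up to logarithmic factors. This holds even when the run has far more than $d$ iterations, so that a processor sends much less than one bit per iteration.

Our algorithm, *thermalized SGD* (TSGD), rests on two ideas. First, it reads gradients only through sums over dyadic time intervals, and only after adding large Gaussian noise. These noisy sums carry $\tilde O(d)$ bits of information about the sampling errors. Auxiliary variables act as a heat bath and prevent the noise from harming convergence.

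Second, the processors produce each noisy sum at an expected cost proportional to that information, with no additive overhead. When the information is small, they usually reach the same value without speaking.

### 1.1 Summary of Contributions

- We give a protocol by which $K$ processors agree on a Gaussian sample centered at a pooled estimate of an unknown mean. Its expected code-length can be far below one bit (Theorem 3).
- We give an optimization method, for any compact convex domain, that needs only such samples (Theorem 4).
- Together these yield linear speedup up to logarithms with $\tilde O(d)$ bits per processor, for all $d$, $K$ and $\epsilon$ (Theorem 5). Shared randomness is not required.
- We verify that the mean-estimation lower bound holds in our communication model (Theorem 6).

### 1.2 Related Work

An unbiased quantizer with relative variance $\omega$ needs $\Omega(d/(1+\omega))$ bits, and near-matching schemes are known (Mayekar and Tyagi, 2020; Albasyoni et al., 2020; Gandikota et al., 2021). Replacing the quantizer in NUQSGD therefore saves at most logarithmic factors in its leading term.

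Write $\kappa=\beta R^2/\epsilon$, where $\beta$ is the smoothness constant and $R$ is the radius of the domain. The best general bound we know is $\tilde O(d\sqrt\kappa)$ bits per processor, obtained by rounding the gradients in accelerated mini-batch SGD (Lan, 2012). The accelerated compressed methods of He et al. (2023) and Gao et al. (2025) do not go below this order.

A recent preprint on double momentum (arXiv:2612.32490) reduces the upload of unbiased compression by a factor of order $1/\epsilon$. Double momentum evaluates one smooth sample loss at two points, which our oracle does not allow. Woodworth et al. (2021) show that about $\sqrt\kappa$ communication rounds are necessary in high dimension, so the polynomial factor cannot be removed just by communicating rarely.

Several of our tools come from earlier work:

- Noisy dyadic sums are the tree mechanism of Dwork et al. (2010) and Chan et al. (2011), which Kairouz et al. (2021) used for private training.
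- Querying at a running average follows Cutkosky (2019).
- The heat bath is modeled on the generalized Langevin equation (Zwanzig, 1973). Lemma 10 adapts the work identity of Jarzynski (1997).
- Decoding with the receiver's side information appears in Davies et al. (2021) and Mayekar et al. (2021).
- Our encoding uses the Poisson sampling of Li and El Gamal (2018), hashing as in Braverman and Rao (2011), and a Poisson acceptance test as in Beskos and Roberts (2005).
- Drawing more samples only near a decision boundary is used for replicable estimation by Hopkins et al. (2024).

## 2 Preliminaries: Data-parallel SGD and Communication

Let $\Omega\subset\mathbb R^d$ be compact and convex, let $w_0\in\Omega$, and let $R=\max_{w\in\Omega}\|w-w_0\|$. The objective $f:\Omega\to\mathbb R$ is convex and has a $\beta$-Lipschitz gradient. Each of $K$ processors can call an oracle at any $w\in\Omega$. It receives an independent vector $g(w)$ with $\mathbb E g(w)=\nabla f(w)$ and $\mathbb E\|g(w)\|^2\le B$.

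The **gap** of $w$ is $f(w)-\min_\Omega f$. For $\epsilon>0$, put
$$T_0=\max\Big\{1,\ \frac{BR^2}{K\epsilon^2},\ \frac{\beta R^2}{\epsilon}\Big\},\qquad \Lambda=2dKT_0 .$$
Full-precision data-parallel SGD reaches expected gap $\epsilon$ in $O(T_0)$ iterations. The notation $\tilde O$ hides powers of $\log\Lambda$. The result we improve is the following.

**Theorem 1 (Ramezani-Kebrya et al., 2021, Theorems 4–6).** *NUQSGD, with variance factor $\epsilon_Q$ and expected code-length at most $N_Q$ per processor and iteration, reaches expected gap $\epsilon$ in $O\big(R^2\max\{(1+\epsilon_Q)B/(K\epsilon^2),\,\beta/\epsilon\}\big)$ iterations.*

Their formulas satisfy $(1+\epsilon_Q)N_Q=\Omega(d)$ for every admissible number of levels.

A **protocol** proceeds in synchronous rounds. In a round, each processor makes some oracle calls and then either broadcasts a bit string or stays silent. A processor observes only its oracle answers, its random coins and the messages.

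The **running time** is the sum, over rounds, of the largest number of calls made by one processor. For SGD this is the number of iterations. A message is charged for its length and for a self-delimiting header stating its round, sender and length. The charged bits thus determine the whole transcript, and silence carries no free information.

## 3 Thermalized Stochastic Gradient Descent

Translate so that $w_0=0$. We may assume that $\Omega$ has nonempty interior, by restricting to its span and projecting the gradients. Enlarge $B$ and $\beta$ so that $BR^2/(K\epsilon^2)=\beta R^2/\epsilon=T_0$. Set
$$n=2^J\in[54T_0,108T_0),\qquad \eta=1/\beta,\qquad \theta=R^2/(dJ).$$
The processors share random coins until Appendix E, which removes this assumption.

### 3.1 Soft Projection

Let $h(a)=\max_{w\in\Omega}\langle a,w\rangle$ and $U\sim\mathcal N(0,\theta I)$. Define
$$\Psi(q)=-\theta\ln\mathbb E\,e^{-h(q-U)/\theta}.$$
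Let $\nu_q$ be the distribution with density proportional to $\exp\big(-(\tfrac12\|u\|^2+h(q-u))/\theta\big)$. The map $\nabla\Psi$ takes the place of Euclidean projection.

**Lemma 2.** *The function $\Psi$ is convex. Its gradient $\nabla\Psi(q)$ is the mean of $\nu_q$ and lies in $\Omega$. For every $w\in\Omega$,*
$$\langle q,w\rangle-R^2/2\le\Psi(q)\le R\,\mathbb E\|q-U\|.$$

*Proof.* Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\Psi$ is convex. Substituting $a=q-u$ and differentiating the Gaussian factor identifies the gradient.

Subadditivity of $h$ gives $\Psi(q+a)\le\Psi(q)+h(a)$. Hence $\langle\nabla\Psi(q),a\rangle\le h(a)$ for all $a$, which means $\nabla\Psi(q)\in\Omega$. The lower bound follows from $h(a)\ge\langle a,w\rangle$, and the upper bound from Jensen's inequality. ∎

### 3.2 The Algorithm

For $1\le t<n$, let $2^{j(t)}$ be the largest power of two dividing $t$. With $x_s$ denoting the query points, define
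$$I_t=\{t-2^{j(t)}+1,\dots,t\},\qquad G_t=\sum_{s\in I_t}\nabla f(x_s).$$
Also put $G_0=\nabla f(w_0)$ and $|I_0|=1$. Note that $\sum_{t=1}^{n-1}|I_t|=nJ/2$.

The algorithm accesses $f$ only through vectors $Z_t$ whose target distribution is $\mathcal N(\eta G_t,\frac\theta JI)$. They are produced by the protocol SAMPLE of Appendix A. All other draws use the shared coins.

> **Algorithm 1 (TSGD).** Obtain $Z_0$. Independently draw $x_0$ uniformly from $\Omega$, $q_0\sim\mathcal N(0,\theta I)$, and $y_0,\dots,y_{J-1}\sim\mathcal N(-Z_0/J,\frac\theta JI)$.
>
> For $t=1,\dots,n-1$, with $j=j(t)$:
>
> 1. Set $z_t=\nabla\Psi(q_{t-1})$ and $x_t=\frac{t}{t+2}x_{t-1}+\frac{2}{t+2}z_t$.
> 2. Independently draw $u_t\sim\nu_{q_{t-1}}$, $e_t\sim\mathcal N(0,\theta I)$, and $\xi_0,\dots,\xi_{j-1}\sim\mathcal N(0,\frac\theta JI)$.
> 3. Obtain $Z_t$ and set $\xi_j=Z_t$.
> 4. Set $v=\big(u_t-e_t+\sum_{i\le j}(y_i-\xi_i)\big)\big/\big(1+\frac{j+1}J\big)$.
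> 5. Set $q_t=q_{t-1}-u_t+e_t+v$, and set $y_i\leftarrow\xi_i+v/J$ for $i\le j$.
>
> Set $z_n=\nabla\Psi(q_{n-1})$ and output $\hat w=\frac{2}{n(n+1)}\big(3z_n+\sum_{t=2}^{n-1}(t+1)z_t\big)$.

By Lemma 2, all query points and the output lie in $\Omega$.

## 4 Theoretical Guarantees

We state a code-length bound and a convergence bound, and then combine them. Theorems 3, 4 and 6 are proved in Appendices B, C and D.

**Theorem 3 (Code-length bound).** *Suppose each processor can draw, at one oracle call each, independent copies of a vector $X\in\mathbb R^d$ with unknown mean $m$ and $\mathbb E\|X\|^2\le S$. Let $b\ge1$, and suppose $S,1/S,b\le\Lambda^{O(1)}$. For any fixed $C$, the protocol SAMPLE has the following properties.*

1. *Under a suitable coupling, with probability at least $1-\Lambda^{-C}$ all processors output $\hat m+\Gamma$. Here $\mathbb E\|\hat m-m\|^2\le S/(Kb)$, and $\Gamma\sim\mathcal N(0,I)$ is independent of $\hat m$.*
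2. *The expected running time is $O(b\log^3\Lambda)$.*
3. *Each processor sends $O\big(\frac{S}{Kb}\log^5\Lambda\big)$ bits in expectation.*

*On every run it uses $O(\log^2\Lambda)$ rounds and at most $\Lambda^{O(1)}$ calls and bits.*

Part 3 has no additive term. This lets us call SAMPLE $n$ times even when $n$ is much larger than $d$.

**Theorem 4 (Convergence bound).** *Suppose that, for $0\le t<n$ and conditionally on the past of Algorithm 1, we have $Z_t=\sqrt{\theta/J}\,(\hat m_t+\Gamma_t)$, where $\Gamma_t\sim\mathcal N(0,I)$ is independent of $\hat m_t$ and*
$$\mathbb E\big\|\hat m_t-\eta\sqrt{J/\theta}\,G_t\big\|^2\le d|I_t|/n.$$
*Then the expected gap of $\hat w$ is at most $27\beta R^2/n$.*

**Theorem 5 (TSGD for smooth convex optimization).** *In the setting of Section 2, for all $d$, $K$ and $\epsilon$, there is a protocol with private randomness such that:*

- *every processor outputs a point of $\Omega$ with expected gap at most $\epsilon$;*
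- *the expected running time is $O(T_0\log^6\Lambda)$;*
- *each processor sends $O(d\log^6\Lambda)$ bits in expectation over the whole run.*

*Proof.* To obtain $Z_t$, apply SAMPLE to
$$X=\eta\sqrt{J/\theta}\,|I_t|\,g(x_s),\qquad s\text{ uniform in }I_t,$$
and multiply its output by $\sqrt{\theta/J}$. For $t=0$, query $w_0$ instead. Each call uses fresh samples and coins. The mean of $X$ is $\eta\sqrt{J/\theta}\,G_t$, and we may take
$$S_t=\frac{\eta^2BJ|I_t|^2}{\theta}=\frac{dKJ^2|I_t|^2}{T_0},\qquad b_t=108J^2|I_t|.$$
Then $S_t/(Kb_t)\le d|I_t|/n$.

Except with probability $n\Lambda^{-C}$, all processors therefore follow one run that satisfies the hypothesis of Theorem 4. Its expected gap is at most $27\epsilon T_0/n\le\epsilon/2$. On the exceptional event, the gap is at most $2R\sqrt B=2\epsilon\sqrt{KT_0}$ and the costs are at most $\Lambda^{O(1)}$. For large $C$, this event adds at most $\epsilon/2$ to the expected gap and at most $1$ to the expected costs.

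Finally, $\sum_tb_t=O(nJ^3)$ and $\sum_tS_t/(Kb_t)\le dJ$. Theorem 3 gives both cost bounds. Appendix E removes the shared coins using $O(d\log\Lambda)$ further bits. ∎

The next bound is essentially the known one for distributed mean estimation (Zhang et al., 2013; Garg et al., 2014). We include a proof, by the method of Barnes et al. (2020), to cover silence and expected costs.

**Theorem 6 (Lower bound).** *There is a constant $c>0$ with the following property. Let $\Omega$ be the ball of radius $R$ about $w_0$, and let $\epsilon\le c\min\{\beta R^2,R\sqrt B\}$. Suppose that on every instance a protocol gives processor 1 an output of expected gap at most $\epsilon$, in expected time at most $T$, with at most $\zeta$ expected bits per processor. Then, even with shared randomness,*
$$T\,(d+K\zeta)\ge c\,dBR^2/\epsilon^2 .$$

In particular, time $T\le A\cdot BR^2/(K\epsilon^2)$ with $K\ge2A/c$ forces $\zeta\ge cd/(2A)$.

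### 4.1 TSGD vs NUQSGD and Accelerated Methods

Consider the linear-speedup regime $T_0=BR^2/(K\epsilon^2)$, and tune each method to run in time $\tilde O(T_0)$.

| Method | Guarantee on total bits per processor |
|---|---|
| QSGD, NUQSGD | $\tilde O\big(dBR^2/(K\epsilon^2)\big)$ |
| Accelerated mini-batch SGD with rounding | $\tilde O\big(d\sqrt{\beta R^2/\epsilon}\big)$ |
| TSGD (Theorem 5) | $\tilde O(d)$ |
| Lower bound, for $K$ above a polylogarithm | $\tilde\Omega(d)$ |

## 5 Conclusions

Linear speedup in smooth convex stochastic optimization costs $\tilde\Theta(d)$ broadcast bits per processor, in every dimension and at every sufficiently small accuracy.

The result has three limitations. The running time loses a polylogarithmic factor relative to full-precision SGD. Its smoothness term is $\kappa$, as in NUQSGD, rather than the accelerated $\sqrt\kappa$. Finally, time counts only oracle calls: we do not claim that the local computation is polynomial, and we report no experiments.

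## Appendix A. Encoding

Let $\ell=\lceil C'\ln\Lambda\rceil\ge150$, where $C'$ is a large constant. Fix a precision $\delta\le1/(8\ell)$, to be chosen below.

**Estimates.** For $r>0$, let $s=\lceil16\ell S/r^2\rceil$ and $\lambda=\sqrt{Ss/\ell}$. An *$r$-estimate* is the average of $s$ fresh copies of $X$, after copies of norm above $\lambda$ are replaced by zero.

The *fine data* of processor $i$ consist of a $\delta$-estimate $c_i$ and a vector $a_i$, computed from the same copies with the larger cutoff $\sqrt K\lambda$. Put $\bar a=\frac1K\sum_ia_i$.

**Races.** A *race* is a shared Poisson process on $\mathbb R^d\times(0,\infty)$ with unit intensity. Each point carries an independent uniform label of $5\ell$ bits. For $c\in\mathbb R^d$, the $c$-score of a point $(v,\tau)$ is $\tau/\varphi(v-c)$, where $\varphi$ is the standard Gaussian density.

Let $\mathrm{win}(c)$ be the location $v$ of the point with the lowest $c$-score. Let $\mathrm{mar}(c)$ be the logarithm of the ratio of the second-lowest score to the lowest. To *transmit* $\mathrm{win}(c)$, a processor broadcasts its label. Processor $i$ decodes it as the point of lowest $c_i$-score with that label.

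**EXACT.** This subroutine samples from $\mathcal N(\bar a,I)$ up to a very small error, given the fine data. Let $\gamma=2\ell\delta\le1/4$. The shared coins choose a uniform leader $k$, independent races $0,1,2,\dots$, and independent counts $N_1,N_2,\ldots\sim\mathrm{Poisson}(2\gamma)$. Let $V_h$ be $\mathrm{win}(c_k)$ in race $h$.

The leader first transmits $V_0$. For $h=1,2,\dots$, it transmits $V_h$ and the processors run $N_h$ independent tests. They output the first candidate that passes all its tests. Write $D=V_h-V_0$, and let $\mathrm{rd}$ denote unbiased random rounding to an adjacent integer. A test has three steps:

1. The leader broadcasts $n_0=\mathrm{rd}(\langle D,c_k\rangle/\delta)$.
2. Each processor $i$ computes $n_i=\mathrm{rd}\big((\langle D,a_i\rangle/\delta-n_0)/K\big)$ and broadcasts it if it is nonzero.
3. With $\hat u=\delta\sum_{i=1}^Kn_i$, a shared coin declares failure with probability $(\gamma-\hat u)/(2\gamma)$, clipped to $[0,1]$.

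The subroutine stops with a default output after $2\ell$ candidates, or on meeting a count $N_h>2\ell$. Integers of absolute value above $e^\ell$ are not sent.

**LAZY.** If $N_1=0$, EXACT outputs $V_1$ without testing it. LAZY finds the same vector more cheaply, using only race 1.

Each processor goes through the precisions $r\in\{\delta,2\delta,4\delta,\dots\}\cap(0,\frac12]$ in decreasing order. At each precision it computes an $r$-estimate $c$, taking $c=c_i$ at $r=\delta$. If $\mathrm{mar}(c)>12r\sqrt\ell$, it *stops* and outputs $\mathrm{win}(c)$.

If the leader never stops, it transmits $\mathrm{win}(c_k)$. A processor that never stops decodes this message if there is one, and otherwise outputs $\mathrm{win}(c_i)$.

**SAMPLE.** There are two cases.

- *Low rate, $S/b\le1/(8\ell)$.* Take $\delta=S/b$. If $N_1=0$, run LAZY. Otherwise compute the fine data and run EXACT.
- *High rate, $S/b>1/(8\ell)$.* Take $\delta=1/(8\ell)$ and $M=\lceil S/b\rceil$. Compute fine data once for $X/\sqrt M$, with second-moment bound $S/M$. Run $M$ independent copies of EXACT on these data in parallel, tagging messages by copy. Output the sum of the results divided by $\sqrt M$.

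## Appendix B. Proof of Theorem 3 (Code-length Bound)

Call a quantity *negligible* if it is at most $(\Lambda\ell)^{O(1)}e^{-\ell/2}$, with an exponent that does not depend on $C'$. We write *w.h.p.* for "except with negligible probability." Taking $C'$ large makes a negligible quantity smaller than any fixed power of $1/\Lambda$.

We use two tail bounds.

**(T1)** If $Y$ is Poisson or a sum of independent $[0,1]$-valued variables, then $\Pr(Y>2\mathbb EY+\ell)\le e^{-\ell}$. This follows from $\mathbb Ee^Y\le e^{2\mathbb EY}$.

**(T2)** Consider independent centered vectors of norm at most $\alpha$ and total second moment at most $\sigma^2$. Their sum has norm at least $\rho$ with probability at most $2\exp\big(-\rho^2/(2\sigma^2+2\alpha\rho/3)\big)$ (Pinelis, 1994, Theorem 3.4).

**Lemma 7.** *An $r$-estimate is within $r$ of $m$ w.h.p. Moreover, $\mathbb E\|\bar a-m\|^2\le\delta^2/K$, and w.h.p., for all $i$ and $k$,*
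$$\|c_i-c_k\|\le2\delta,\qquad \frac1K\sum_{i'=1}^K\|a_{i'}-c_k\|\le3\delta.\tag{1}$$

*Proof.* Put $\sigma^2=S/s$, so that $\sigma\sqrt\ell\le r/4$. Truncation creates a bias of at most $S/\lambda=\sigma\sqrt\ell$. Applying (T2) with $\alpha=2\sigma/\sqrt\ell$ and $\rho=3\sigma\sqrt\ell$ proves the first claim.

Now take $r=\delta$. The squared bias of $\bar a$ is at most $\ell\sigma^2/K$, and its variance is at most $\sigma^2/K$. This proves the second claim.

Finally, $\frac1K\sum_i\|a_i-c_i\|$ is at most the sum, over all $Ks$ copies, of
$$\|X\|\,\mathbf 1\{\lambda<\|X\|\le\sqrt K\lambda\}/(Ks).$$
Each term is at most $\lambda/s\le\delta/(4\ell)$, and the sum has mean at most $S/\lambda\le\delta/4$. By (T1), it is at most $3\delta/4$ w.h.p. The triangle inequality gives (1). ∎

**Lemma 8.** *For fixed $c$, we have $\mathrm{win}(c)\sim\mathcal N(c,I)$ and $\Pr(\mathrm{mar}(c)\le x)\le x$ for $x\geq 0$. If $c,c'$ are fixed and $\|c-c'\|\le r\le1$, then w.h.p.:*

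1. *$|\mathrm{mar}(c)-\mathrm{mar}(c')|\le6r\sqrt\ell$;*
2. *if $\mathrm{mar}(c)>6r\sqrt\ell$, then $\mathrm{win}(c')=\mathrm{win}(c)$;*
3. *decoding the label of $\mathrm{win}(c)$ with $c'$ returns $\mathrm{win}(c)$.*

*Proof.* By the Poisson mapping theorem, the $c$-scores form a unit-rate process on $(0,\infty)$, with independent $\mathcal N(c,I)$ locations. The ratio of the first arrival to the second is uniform. This gives the first two claims.

The two log-scores of a point differ by $\langle v-c,c-c'\rangle+\frac12\|c-c'\|^2$. The expected number of points with $c$-score at most $e^\ell$ and $|\langle v-c,c-c'\rangle|>2r\sqrt\ell$ is at most $2e^{-\ell}$. The same holds with $c$ and $c'$ exchanged.

So w.h.p. the log-scores differ by at most $3r\sqrt\ell$ at every point where either score is at most $e^\ell$. W.h.p. these points include the best two under each score. Parts 1 and 2 follow.

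On the same event, the $c'$-score of the $c$-winner is at most $e^{2\ell}$. The probability that another point with $c'$-score at most $e^{2\ell}$ shares its label is at most $e^{2\ell}2^{-5\ell}\le e^{-\ell}$. This proves part 3. ∎

**Lemma 9.** *Fix fine data satisfying (1). W.h.p., EXACT sends $O(\ell^4)$ bits in total and all processors agree. The law of its output is within negligible total variation distance of $\mathcal N(\bar a,I)$.*

*Proof.* By Lemma 8, all transmissions are decoded correctly w.h.p. Each candidate is accepted with probability at least $e^{-2\gamma}\ge e^{-1/2}$, so $2\ell$ candidates suffice w.h.p. Their counts are at most $2\ell$ w.h.p. by (T1).

For each candidate, $D\sim\mathcal N(0,2I)$. Call $D$ *good* if $|\langle D,c_k\rangle|\le2\sqrt\ell\,\|c_k\|$ and
$$|\langle D,a_i-c_k\rangle|\le2\sqrt\ell\,\|a_i-c_k\|\quad\text{for all }i.$$
This holds w.h.p. For good $D$ we have $|n_0|\le(\Lambda\ell)^{O(1)}\le e^\ell$, and (1) gives
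$$\sum_{i=1}^K\mathbb E\big[|n_i|\bigm|D,n_0\big]\le6\sqrt\ell+1.$$
Conditionally on $D$ and $n_0$, each $|n_i|$ is a nonnegative constant plus an independent Bernoulli variable. By (T1), $\sum_{i=1}^K|n_i|\le12\sqrt\ell+2+\ell\le2\ell$ except with probability $e^{-\ell}$.

Thus w.h.p. each test has $O(\ell)$ messages of $O(\ell)$ bits and satisfies $|\hat u|\le\gamma$. There are at most $4\ell^2$ tests, which proves the bound on bits.

To find the output law, we may ignore the caps and decoding errors, since they have negligible probability. Both roundings are unbiased, so
$$\mathbb E[\hat u\mid D]=u:=\langle D,\bar a-c_k\rangle .$$
For good $D$ we have $|u|\le\gamma$, and $\sum_{i=1}^K|n_i|\le K+\ell$ always. Clipping therefore changes the failure probability of a test from $(\gamma-u)/(2\gamma)$ by a negligible amount.

The number of tests is $\mathrm{Poisson}(2\gamma)$. Hence, for good $D$, the acceptance probability $A(D)$ differs negligibly from $A^*(D)=e^{u-\gamma}$. Also $\mathbb E A^*(D)^2\le e^{36\delta^2}\le2$. By Cauchy–Schwarz on the event that $D$ is not good, $\mathbb E|A(D)-A^*(D)|$ is negligible.

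Given $V_0$, the accepted candidate has density proportional to $\varphi(v-c_k)A(v-V_0)$, with normalizing constant at least $e^{-1/2}$. On the other hand, $\varphi(v-c_k)A^*(v-V_0)$ is proportional to $\varphi(v-\bar a)$. Averaging over $V_0$, the total variation distance is at most $e^{1/2}\,\mathbb E|A(D)-A^*(D)|$. ∎

We can now prove the theorem. The worst-case bounds follow from the caps in Appendix A. They also show that events of negligible probability contribute negligibly to expected costs.

*High rate.* Computing the fine data takes $O(\ell^3S/M+1)=O(\ell^3b)$ calls. Since $M\le(1+8\ell)S/b$, the expected total number of bits is $O(\ell^4M)=O(\ell^5S/b)$.

By Lemma 9, part 1 holds with $\hat m=\sqrt M\,\bar a$. Indeed, Lemma 7 gives
$$\mathbb E\|\hat m-m\|^2\le M\delta^2/K\le S/(Kb).$$

*Low rate.* For the analysis, generate all estimates in advance, independently of the races. W.h.p., the conclusions of Lemmas 7 and 8 hold for all pairs among these estimates and $m$.

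If a processor stops at precision $r$ with estimate $c$, then $\|c-c_i\|\le2r$ for every $i$. Lemma 8(2) gives $\mathrm{win}(c)=\mathrm{win}(c_i)$ for every $i$. So a processor that stops outputs $V_1$. A processor that does not stop also outputs $V_1$, either because the leader stopped or by decoding.

Thus LAZY reproduces EXACT w.h.p. Part 1 holds with $\hat m=\bar a$, since $\delta^2/K\le S/(Kb)$.

If any processor fails to stop at precision $r$, then $\mathrm{mar}(m)\le18r\sqrt\ell$ by Lemma 8(1). This event is the same for all processors and has probability at most $18r\sqrt\ell$. Up to a negligible term, precision $r$ is therefore used by some processor with probability at most $36r\sqrt\ell$. The expected running time of LAZY is
$$O\Big(\sum_r r\sqrt\ell\,\big(\ell S/r^2+1\big)\Big)=O\big(\ell^{3/2}S/\delta+\sqrt\ell\big)=O(\ell^{3/2}b).$$
The leader speaks with probability $O(\delta\sqrt\ell)$ and then sends $O(\ell)$ bits.

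EXACT is run with probability at most $2\gamma=4\ell\delta$. It takes time $O(\ell S/\delta^2+1)$ and w.h.p. sends $O(\ell^4)$ bits. Altogether, the expected time is $O(\ell^2b)$ and the expected total number of bits is $O(\ell^5S/b)$.

In both cases the protocol is symmetric among the processors. Each therefore sends a $1/K$ share of the expected total. ∎

## Appendix C. Proof of Theorem 4 (Convergence Bound)

Let $w^*$ minimize $f$, let $g^*=\nabla f(w^*)$, and put
$$\phi(w)=f(w)-f(w^*)-\langle g^*,w-w^*\rangle .$$
On $\Omega$ we have $\langle g^*,w-w^*\rangle\ge0$, $0\le\phi\le2\beta R^2$, $\|\nabla\phi\|\le2\beta R$, and
$$\max\{\phi(w),\ \eta\|\nabla\phi(w)\|^2\}\le\langle\nabla\phi(w),w-w^*\rangle.\tag{2}$$
The first bound in (2) is convexity. For the second, suppose first that $f$ is twice continuously differentiable. Then $\nabla f(w)-\nabla f(w')=H(w-w')$ for some $0\preceq H\preceq\beta I$, and $H^2\preceq\beta H$. Mollification extends the resulting inequality to general $f$ and interior points $w,w'$. Continuity extends it to all of $\Omega$.

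Let $\mathbb Q$ be the law of the run in the theorem. Let $\mathbb P$ be the *ideal* law, in which $Z_0$ is unchanged and $Z_t\sim\mathcal N(\eta G_t,\frac\theta JI)$ given the past, for $t\ge1$. The chain rule and convexity of relative entropy give
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\sum_{t=1}^{n-1}\frac{d|I_t|}{2n}=\frac{dJ}4.\tag{3}$$
We prove an exponential inequality under $\mathbb P$ and transfer it to $\mathbb Q$.

**The hidden state.** Start with $A_0=\dots=A_{J-1}=0$. In iteration $t$, with $j=j(t)$, set $A_j\leftarrow G_t$ and $A_i\leftarrow0$ for $i<j$. As in a binary counter, just before this update
$$\sum_{i\le j}A_i=G_t-\nabla f(x_t).\tag{4}$$
Define $p_i=y_i-\eta A_i+\eta g^*/J$. Let $Y_t=(x_t,q_t,p_0,\dots,p_{J-1})$ be the state after iteration $t$.

Steps 4 and 5 conserve $q+\sum_iy_i$. Hence $P_t=q_t+\sum_ip_i$ satisfies, on every run,
$$P_t=P_0-\eta\sum_{s=1}^t\nabla f(x_s).\tag{5}$$

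Define the *energy* $\mathcal H(x,q,p)=\Psi(q)+\frac J2\sum_i\|p_i\|^2$. Define the *work* $W=\sum_{t=1}^{n-1}(W_t'+W_t'')$, where
$$W_t'=-\eta\langle\nabla\phi(x_t),u_t\rangle+\tfrac{\eta^2}2\|\nabla\phi(x_t)\|^2,\qquad W_t''=\Psi(q_t)-\Psi(q_t+\eta g^*).$$

**Lemma 10.** *Let $\rho_0$ be the density of $Y_0$ given $Z_0$. Let $\rho_1$ be any positive probability density on $\Omega\times\mathbb R^{d(J+1)}$. Put*
$$F=-W+(\mathcal H+\theta\ln\rho_1)(Y_{n-1})-(\mathcal H+\theta\ln\rho_0)(Y_0).$$
*Then $\mathbb E_{\mathbb P}\,e^{F/\theta}\le n^{2d}$.*

*Proof.* Let $\mu$ be the measure with density $e^{-\mathcal H/\theta}$ on the state space. Under $\mathbb P$, iteration $t$ consists of five moves.

(a) Replace $x$ by $\frac t{t+2}x+\frac2{t+2}\nabla\Psi(q)$. For fixed $q$ this is a contraction of $\Omega$ into itself. It maps $\mu$ to a measure at most $(\frac{t+2}t)^d\mu$.

(b) Draw $u\sim\nu_q$, and replace $q$ by the pair $(a,u)$ with $a=q-u$. By the definition of $\Psi$, this maps $\mu$ to the measure $\bar\mu$ with density $(2\pi\theta)^{-d/2}e^{-\bar{\mathcal H}/\theta}$, where
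$$\bar{\mathcal H}=h(a)+\tfrac12\|u\|^2+\tfrac J2\sum_i\|p_i\|^2 .$$

(c) Replace $u$ by $u-\eta\nabla\phi(x)$. This preserves Lebesgue measure and increases $\bar{\mathcal H}$ by $W_t'$. It therefore maps $e^{-W_t'/\theta}\bar\mu$ to $\bar\mu$.

(d) Let $\Sigma=u+\sum_{i\le j}p_i$. Put $\xi_j'=\xi_j-\eta G_t$, and $\xi_i'=\xi_i$ for $i<j$. By (4),
$$v':=v+\eta g^*=\frac{\Sigma-e_t-\sum_{i\le j}\xi_i'}{1+(j+1)/J}.$$
For $i\le j$, the new value of $p_i$ is $\xi_i'+v'/J$. Replace $u$ by $e_t+v'$.

Under $\mathbb P$, the vectors $e_t$ and $\xi_i'$ are fresh, independent centered Gaussians with covariances $\theta I$ and $\frac\theta JI$. The formulas above produce a sample of these Gaussians conditioned to have sum $\Sigma$. This is the conditional law of $(u,p_0,\dots,p_j)$ under $\bar\mu$, given their sum and the other variables. So the move preserves $\bar\mu$. Replacing $(a,u)$ by $q=a+u$ then maps $\bar\mu$ back to $\mu$.

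(e) At this point $q=q_t+\eta g^*$. Subtracting $\eta g^*$ preserves Lebesgue measure and increases $\mathcal H$ by $W_t''$. It maps $e^{-W_t''/\theta}\mu$ to $\mu$.

Condition on $Z_0$. Weighting the initial state by $e^{-\mathcal H(Y_0)/\theta}/\rho_0(Y_0)$ turns its law into $\mu$. With the additional weight $e^{-W/\theta}$, the law of $Y_{n-1}$ is therefore at most
$$\prod_{t=1}^{n-1}\Big(\frac{t+2}t\Big)^d\mu=\Big(\frac{n(n+1)}2\Big)^d\mu\le n^{2d}\mu .$$
Integrating $\rho_1e^{\mathcal H/\theta}$ proves the lemma. ∎

From now on, expectations are under $\mathbb Q$. Because $h$ is Lipschitz, $\nu_q$ has second moment bounded uniformly in $q$, so all terms below are integrable. The Donsker–Varadhan inequality, (3) and Lemma 10 give
$$\mathbb EF\le\theta\,\mathrm{KL}(\mathbb Q\|\mathbb P)+\theta\ln\mathbb E_{\mathbb P}e^{F/\theta}\le R^2\big(\tfrac14+2\ln2\big)\le2R^2.\tag{6}$$

**The initial term.** Let $\Delta=\eta g^*-Z_0$. We have $\mathbb E\|Z_0-\eta G_0\|^2\le2\theta d/J\le R^2/2$ and $\eta\|G_0-g^*\|\le R$. Hence $\mathbb E\|\Delta\|^2\le3R^2$.

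Given $Z_0$, the initial $p_i$ are independent $\mathcal N(\Delta/J,\frac\theta JI)$. In particular, $\mathbb E\|P_0\|^2=\mathbb E\|\Delta\|^2+2\theta d\le4R^2$. Put
$$C_0=\theta\ln\mathrm{vol}(\Omega)+\tfrac{\theta d}2\ln(2\pi\theta)+\tfrac{J\theta d}2\ln(2\pi\theta/J).$$
Expanding the Gaussian densities gives
$$(\mathcal H+\theta\ln\rho_0)(Y_0)+C_0=\Psi(q_0)-\tfrac12\|q_0\|^2+\Big\langle\sum_ip_i,\Delta\Big\rangle-\tfrac12\|\Delta\|^2 .$$
By Lemma 2, the expectation of this is at most $R\sqrt{2\theta d}+\frac12\mathbb E\|\Delta\|^2\le\frac52R^2$.

**The final term.** Choose $\rho_1$ so that the following variables are independent:

- $x$ is uniform on $\Omega$;
- each $p_i$ is $\mathcal N(w^*/J,\frac\theta JI)$;
- $q+\sum_ip_i$ is $\mathcal N(-(n-1)\eta g^*,\,n^2J\theta I)$.

The change of variables has Jacobian one. Using the lower bound in Lemma 2,
$$(\mathcal H+\theta\ln\rho_1)(Y_{n-1})+C_0\ge\langle P_{n-1},w^*\rangle-R^2-\frac{\|P_{n-1}+(n-1)\eta g^*\|^2}{2n^2J}-\frac{\theta d}2\ln(n^2J).$$
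By (5), $P_{n-1}+(n-1)\eta g^*=P_0-\eta\sum_t\nabla\phi(x_t)$, which has $L^2$ norm at most $2nR$. So each of the last two subtracted terms has expectation at most $R^2$.

Also $\mathbb E\langle P_0,w^*\rangle\ge-2R^2$. The right side therefore has expectation at least
$$-\eta\sum_t\mathbb E\langle\nabla f(x_t),w^*\rangle-5R^2 .$$

**From work to gap.** Substituting both estimates into (6) yields
$$\mathbb E\Big[-W-\eta\sum_t\langle\nabla f(x_t),w^*\rangle\Big]\le10R^2 .$$
By Lemma 2, $u_t$ has conditional mean $z_t$, and convexity gives $W_t''\le-\eta\langle g^*,z_{t+1}\rangle$. Dividing by $\eta$, we obtain
$$\sum_{t=1}^{n-1}\mathbb E\Big[\langle\nabla\phi(x_t),z_t-w^*\rangle-\tfrac\eta2\|\nabla\phi(x_t)\|^2+\langle g^*,z_{t+1}-w^*\rangle\Big]\le10\beta R^2 .$$

Now $z_t=x_t+\frac t2(x_t-x_{t-1})$. By (2) and convexity, the first two terms in the bracket sum to at least
$$\tfrac12\phi(x_t)+\tfrac t2\big(\phi(x_t)-\phi(x_{t-1})\big)=\tfrac{t+1}2\phi(x_t)-\tfrac t2\phi(x_{t-1}).$$
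Telescoping and using $\phi(x_0)\le2\beta R^2$ gives
$$\mathbb E\Big[\tfrac n2\phi(x_{n-1})+\sum_{t=2}^n\langle g^*,z_t-w^*\rangle\Big]\le11\beta R^2.\tag{7}$$

With $z_0=x_0$, we have $x_{n-1}=\frac2{n(n+1)}\sum_{t=0}^{n-1}(t+1)z_t$. Hence $\|\hat w-x_{n-1}\|\le12R/(n(n+1))$. Moreover, $\hat w$ is a convex combination of $z_2,\dots,z_n$ with weights at most $2/n$, and every summand in (7) is nonnegative. Therefore
$$\mathbb Ef(\hat w)-f(w^*)=\mathbb E\big[\phi(\hat w)+\langle g^*,\hat w-w^*\rangle\big]\le\frac{22\beta R^2}n+\frac{24\beta R^2}{n(n+1)}\le\frac{27\beta R^2}n .\qquad∎$$

## Appendix D. Proof of Theorem 6 (Lower Bound)

Take $w_0=0$ and $\lambda=80\epsilon/R^2$. For $m\in[-R/\sqrt d,R/\sqrt d]^d$, let $f(w)=\frac\lambda2\|w-m\|^2$. The oracle returns $\lambda(w-X)$, where $X\sim\mathcal N(m,\sigma^2I)$ is fresh and $\sigma^2=B/(2d\lambda^2)$. For small $c$, this is a valid instance. The output then has mean squared error at most $R^2/40$.

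Let the processors speak in turn within each round. Limit each to $T'=\lfloor320T\rfloor$ calls, and limit the transcript to $L=320K\zeta$ bits. A processor that would break a limit falls silent. By Markov's inequality, this changes the run with probability at most $1/160$. The mean squared error remains at most $R^2/20$, and the transcript has entropy at most $L+1$ nats.

Give each processor its $T'$ samples in advance. Let $U_k\sim\mathcal N(0,I)$ be the centered, normalized sum of the samples of processor $k$. Condition on all coins and on the samples of processor 1. The data consistent with any prefix of the transcript then form a product set.

A turn of processor $k$ consequently changes only the conditional mean of $U_k$. The final conditional means $M_k$, for $k\ge2$, are thus orthogonal in $L^2$ to one another and to $U_1$.

If the full transcript corresponds to the product set $\prod_{k\ge2}A_k$, the Gaussian moment generating function gives $\|M_k\|^2\le2\ln(1/\Pr A_k)$. Hence $\sum_k\mathbb E\|M_k\|^2\le2(L+1)$.

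Consider the observation consisting of the coins, the transcript and the samples of processor 1. Its score is $\frac{\sqrt{T'}}\sigma(U_1+\sum_{k\ge2}M_k)$. Its Fisher information therefore has trace at most
$$\mathcal I=T'(3d+2L)/\sigma^2 .$$

Apply the van Trees inequality (Gill and Levit, 1995) with the product squared-cosine prior on the cube. It says that the mean squared error is at least $d^2/(\mathcal I+\pi^2d^2/R^2)$. Thus $\mathcal I\ge10d^2/R^2$. Substituting $T'$, $L$ and $\sigma$ proves the theorem. ∎

## Appendix E. Removing Shared Randomness

We use the argument of Newman (1991) after discretizing the oracle. Rescale so that $R=B=1$. Then $\beta,1/\epsilon\le\Lambda$. Recall that every run has at most $\Lambda^{O(1)}$ calls and bits.

Let $\delta=\Lambda^{-c'}$ for a large constant $c'$. Fix a $(\delta/\Lambda)$-net $\mathcal W$ of $\Omega$ and a $\delta$-net $\mathcal A$ of the ball of radius $1/\delta$. Both have size $\Lambda^{O(d)}$.

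Define an oracle $g'$ that rounds its query to $\mathcal W$, calls $g$, replaces an answer of norm above $1/\delta$ by zero, and rounds the result to $\mathcal A$. Its bias has norm at most $3\delta$, and its second moment is at most $4$.

For the analysis, let $g''$ be obtained from $g'$ by subtracting, with probability $\delta$, the bias divided by $\delta$. Then $g''$ is unbiased and has second moment at most $25$. Runs using $g'$ and $g''$ differ with probability at most $\Lambda^{O(1)}\delta$.

Run the shared-coin protocol, tuned for second moment $25$ and accuracy $\epsilon/4$, on $g'$, and round its outputs to $\mathcal W$. By the preceding comparison, the expected gaps are at most $\epsilon/2$ and the cost bounds hold up to constants.

For fixed shared coins, consider the expected time, the $K$ expected gaps and the $K$ expected bit counts. They depend on the instance only through two tables: the gaps on $\mathcal W$, and the answer distributions of $g'$ on $\mathcal W$. They are bounded by $\Lambda^{O(1)}$. They are also $\Lambda^{O(1)}$-Lipschitz in the tables, measured by the largest difference in gap or total variation.

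At any fixed inverse-polynomial accuracy, the set of tables has a net of size $\exp(\Lambda^{O(d)})$. Hoeffding's inequality and a union bound therefore give a list of $\Lambda^{O(d)}$ settings of the shared coins such that, on every instance, averaging over the list changes each of these expectations by at most $\epsilon/2$.

The list is part of the protocol. Processor 1 chooses a uniform entry and broadcasts its index, using $O(d\log\Lambda)$ bits. ∎
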